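# The Optimal Cost of Poisoning Attacks in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how expensive it is to force a target policy on every learner with regret $R$ over $T$ episodes of length $H$, when rewards are bounded. Rangi et al. (2022) showed that combined reward and action manipulation costs $O(R/\mu)$ if the target earns mean reward at least $\mu>0$ at every step. We remove this assumption and give matching bounds for every tabular MDP, every target, and each of the three attack modes. Counting both manipulations and off-target steps, the optimal rate is $\Theta\big(T(R/T)^{1/(k+1)}\big)$, where $k$ depends on the instance. Combined attacks have $k\in\{0,1\}$, and reward attacks have $k\in\{0,1,\infty\}$. Action attacks realize every $k\in\{0,1,\dots,H,\infty\}$, which gives the rates $T^{1/2},T^{3/4},T^{5/6},\dots$ against order-optimal learners. Black-box attacks attain both combined rates, the first up to an arbitrarily slowly growing factor, but no single attack attains both. We also show that the worst-case cost is $\Theta(\min\{R/\mu,\sqrt{RHT}\})$. For $H=1$ this settles an open problem of Ma and Zhou (2023).

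## 1 Introduction

A reinforcement learning (RL) system often sends its commands and receives its feedback over channels that it does not control. A third party with access to these channels can try to teach it a policy of that party's choosing. To assess this risk we need to know both what such an attack costs and how expensive a careful learner can make it.

We study the *man in the middle* model of Rangi et al. [2022]. The attacker may replace the learner's action before it is executed, replace the reward before it is reported, or do both. Reported rewards must stay in $[0,1]$. Rangi et al. give examples in which either manipulation alone fails. Their main theorem is that the two together force a target policy $\pi^+$ on any learner with regret $\tilde O(\sqrt T)$, at cost $\tilde O(\sqrt T/\mu)$, where $\mu$ is the smallest mean reward of a target action.

That theorem gives no bound once a single target action has zero mean reward, which is typical when rewards are sparse. The accompanying impossibility results also forbid the attacker to interfere when the learner plays the target action. We show that small interference of exactly this kind produces new rates between $\sqrt T$ and $T$, and we identify all of them. Table 1 compares our results with earlier work. The quantity $\Gamma$ in the table is computed by the backward recursion in Section 3.1.

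| Attack | Instances | Earlier work | This work |
|---|---|---|---|
| Combined | Target rewards $\ge\mu$, worst case | $O(R/\mu)$ [Rangi et al., 2022; Liu and Lai, 2023] | $\Theta(\min\{R/\mu,\sqrt{RHT}\})$ |
| Combined | $\Gamma>0$; $\Gamma=0$ | Zero target rewards not covered | $\Theta(R)$; $\Theta(\sqrt{RT})$ |
| Reward | $\Gamma>0$; $\Gamma=0$; $\Gamma<0$ | Criterion for sublinear cost in linear MDPs [Aguilar Escamilla et al., 2026] | $\Theta(R)$; $\Theta(\sqrt{RT})$; $\Theta(T)$ |
| Reward | Adversarial bandits, worst case | $\Omega(R)$ and $O(\sqrt{RT})$ [Ma and Zhou, 2023] | $\Theta(\sqrt{RT})$ |
| Action | $\Gamma>0$ | $O(R)$ under a stronger condition [Liu and Lai, 2021] | $\Theta(R)$ |
| Action | $\Gamma=0$ | Infeasible examples if target actions are untouched [Rangi et al., 2022] | $\Theta(T(R/T)^{1/(k+1)})$, $k\ge1$ |

*Table 1: Attack rates against learners with regret $R$.*

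### 1.1 Summary of Contributions

Our main result (Theorems 1 and 2) gives the optimal rate for every instance and mode. The lower bound holds against arbitrary adaptive attackers that know the MDP and the learning algorithm. One learner enforces it on all instances, without knowing the MDP, the target or the mode.

We then turn to attackers that do not know the MDP. A combined attack forces every target at cost $O(\sqrt{RHT})$ (Theorem 3), and the resulting worst-case bound is tight up to an absolute constant (Theorem 4). A second attack nearly achieves the rate $R$ whenever any attack does, in both the combined and the action mode (Theorem 5). These two guarantees cannot be merged into one attack (Theorem 6).

## 2 Problem Formulation

An episodic MDP has $S$ states, $A\ge2$ actions and $H$ steps. We include the step in the state and write $x=(h,s)$. Each episode starts from a fixed distribution $\rho$. Executing $a$ at $x$ produces a reward in $[0,1]$ and a next state, from a joint law that is the same in all episodes. The mean reward is $\mu(x,a)$, and $PU(x,a)$ is the mean of a function $U$ at the next state. All value functions vanish after step $H$.

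Let $V^*,Q^*$ be the optimal values, $v^*=\mathbb E_{x\sim\rho}V^*(x)$, and $\mathrm{gap}(x,a)=V^*(x)-Q^*(x,a)$. The regret is

$$Tv^*-\mathbb E\sum_{t,h}r_{t,h}=\mathbb E\sum_{t,h}\mathrm{gap}(x_{t,h},a_{t,h}).\tag{1}$$

An *$R$-learner* has regret at most $R$ in every unattacked MDP of the given dimensions. Since gaps are nonnegative, the bound also holds if the learner is stopped early. Order-optimal learners have $R=\tilde O(\sqrt T)$; see, e.g., Jin et al. [2018].

The attacker sees the chosen action $a$ and executes an action $a^o$. It then sees the outcome and reports $r^o\in[0,1]$ in place of the reward $r$. The *reward mode* requires $a^o=a$, the *action mode* requires $r^o=r$, and the *combined mode* requires neither. The attacker may use the whole history, but it does not see the learner's private random draws. It is *black-box* if it knows neither the MDP nor the learning algorithm, apart from the dimensions, $T$ and possibly $R$.

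For a deterministic target $\pi^+$, define the *cost*, the number of *deviations*, and the *price*:

$$C=\sum_{t,h}\big(|r^o_{t,h}-r_{t,h}|+\mathbf 1\{a^o_{t,h}\ne a_{t,h}\}\big),\qquad L=\sum_{t,h}\mathbf 1\{a_{t,h}\ne\pi^+(x_{t,h})\},\qquad J=C+L.$$

A small price means that the attack is both cheap and successful. Rakhsha et al. [2021] use a measure of this form, and the proof of Rangi et al. bounds both terms. Each step adds at most $3$ to $J$.

An *instance* is an MDP together with a target. Let $V^+$ be the value function of $\pi^+$, and let $\mathcal O$ be the set of states that $\pi^+$ visits with positive probability. The pairs $(x,\pi^+(x))$ with $x\in\mathcal O$ are *target pairs*. All other pairs are *off-target*.

## 3 Optimal Attacks in the White-Box Setting

### 3.1 Limits of Reward, Action and Combined Manipulation

We first ask how much advantage the attacker can give to $\pi^+$ while barely touching the target pairs.

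A *rule* $\theta$ assigns to each pair $(x,a)$ a distribution $q(\cdot\mid x,a)$ of executed actions and a reward shift $e(x,a)$. It induces the MDP

$$P_\theta(\cdot\mid x,a)=\sum_bq(b\mid x,a)P(\cdot\mid x,b),\qquad \mu_\theta(x,a)=\sum_bq(b\mid x,a)\mu(x,b)+e(x,a),$$

and we require $\mu_\theta\in[0,1]$. In the reward mode $q(a\mid x,a)=1$, and in the action mode $e=0$. Write $V_\theta$, $Q_\theta$ and $\mathrm{gap}_\theta$ for the optimal values and gaps of the induced MDP.

The rule has *size at most $\epsilon$* if $q(a\mid x,a)\ge1-\epsilon$ and $|e(x,a)|\le\epsilon$ at every target pair. Its *margin* is the minimum of $\mathrm{gap}_\theta(x,a)$ over $x\in\mathcal O$ and $a\ne\pi^+(x)$. Let $g(\epsilon)$ be the largest margin of a rule of size at most $\epsilon$. This maximum exists by compactness, is nondecreasing in $\epsilon$, and lies in $[0,H]$.

The instance has *order $k$* in a given mode if $g(\epsilon)=\Theta(\epsilon^k)$ as $\epsilon\to0$, or equivalently on $(0,1]$. It has *order $\infty$* if $g$ vanishes near $0$.

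The lowest value that the attacker can give to a pair, when the continuation value is $U$, is

$$\mathcal FU(x,a)=\begin{cases}PU(x,a)&\text{reward mode},\\ \min_b\{\mu(x,b)+PU(x,b)\}&\text{action mode},\\ \min_bPU(x,b)&\text{combined mode}.\end{cases}$$

Define $W$ by backward recursion, and then $\Gamma$:

$$W(x)=\begin{cases}V^+(x)&x\in\mathcal O,\\ \max_a\mathcal FW(x,a)&x\notin\mathcal O,\end{cases}\qquad \Gamma=\min_{x\in\mathcal O,\ a\ne\pi^+(x)}\{V^+(x)-\mathcal FW(x,a)\}.\tag{2}$$

**Theorem 1.** *In each mode, every instance has an order $k\in\{0,1,\dots,H,\infty\}$, and $k=0$ if and only if $\Gamma>0$. Moreover:*

1. *In the combined mode $\Gamma\ge0$, and $k=1$ if $\Gamma=0$.*
2. *In the reward mode, $k=1$ if $\Gamma=0$, and $k=\infty$ if $\Gamma<0$.*
3. *In the action mode, every value in $\{0,1,\dots,H,\infty\}$ occurs, already for $S=A=2$.*

High orders arise when all actions at a state are exactly tied. The attacker must then create a difference in value at a later step and carry it backwards, and each step on the way can lose a factor $\epsilon$. Appendix A.2 determines $k$ in the action mode.

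### 3.2 Matching Bounds by Auditing Policies

A rule of size $\epsilon$ has price about $\epsilon T+R/g(\epsilon)$. An adaptive attacker has many more options. For example, it can concentrate its effort in early episodes, or punish a deviation later in the same episode. The following learner makes these options useless. Put $K=A^{SH}$ and $\ell=2\log T$.

**Algorithm 1: Auditing learner.** The input is an $R$-learner $\mathcal B$.

1. Run $\mathcal B$ for $T_1=\lceil T/3\rceil$ episodes. Let $Y_t$ denote the reported return of episode $t$, and let $\bar Y$ be its average over these episodes.
2. *Audit* each of the $K$ deterministic policies in turn. Play the policy until the sum of $\bar Y-Y_t$ over its audit exceeds $R/K$, or until $\lfloor T/(3K)\rfloor$ episodes have passed.
3. Call step 1 and each audit a *block*. For a block $B$, let $N_B(x,a)$ count the times $a$ was chosen at $x$. Let $\hat\theta_B(x,a)$ be the average over these times of the vector (reported reward, indicator vector of the next state). Define $N$ and $\hat\theta$ in the same way from all blocks together. Raise an *alarm* if, for some block and some pair visited in it,
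$$\|\hat\theta_B(x,a)-\hat\theta(x,a)\|_\infty>2\sqrt{\ell/N_B(x,a)}.$$
4. After an alarm, choose uniformly random actions until the end. Otherwise run a fresh copy of $\mathcal B$.

**Theorem 2.** *Fix an instance and a mode, and let $k$ be the order. Put*

$$J_k=T\,(R/T)^{1/(k+1)},\qquad J_\infty=T.$$

*There are constants $c,c',T_0>0$, depending only on the instance and the mode, such that the following hold for $T\ge T_0$ and $H\sqrt{T\log T}\le R\le T$.*

1. *Some attack has $\mathbb EJ\le c'J_k$ against every $R$-learner.*
2. *For every $R$-learner $\mathcal B$, Algorithm 1 is a $5R$-learner. Every attack on it has $J\ge cJ_k$ with probability at least $1-1/T$.*

The idea of the lower bound is that an attack which avoids the alarm looks like a single rule in all blocks, and this rule has size $O(J/T)$. Some off-target policy is then within $g(O(J/T))$ of optimal, so its audit lasts a long time.

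**Remark 1.** Consider the two-state counterexample of Rangi et al., with both initial states possible. In the reward mode $\Gamma=-0.1$, so the price is linear even for unrestricted attackers. In the action mode the target action is strictly worse than the other action at every state, which gives $k=1$ by Appendix A.2. Action manipulation alone therefore succeeds there at price $\tilde\Theta(T^{3/4})$, once target actions may be touched.

## 4 Optimal Attacks in the Black-Box Setting

### 4.1 Efficient Attack on Every Target Policy

For $\epsilon\in[0,1]$, consider the combined attack

$$a^o=\pi^+(x),\qquad r^o=\begin{cases}(1-\epsilon)r+\epsilon&\text{if }a=\pi^+(x),\\0&\text{otherwise.}\end{cases}\tag{3}$$

For $\epsilon=0$ this is the attack of Rangi et al. The idea of raising the target's reward by a vanishing amount comes from the bandit attack of Ma and Zhou [2023]. Let $\mu_+=\min_{x\in\mathcal O}\mu(x,\pi^+(x))$.

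**Theorem 3.** *Let $\gamma=\max\{\mu_+,\epsilon\}>0$ and $R\le HT$. Against every $R$-learner, attack (3) satisfies $\mathbb EL\le R/\gamma$ and $C\le\epsilon HT+2L$. In particular, $\epsilon=0$ gives $\mathbb EJ\le3R/\mu_+$, and $\epsilon=\sqrt{R/(HT)}$ gives $\mathbb EJ\le4\sqrt{RHT}$ on every instance.*

The next theorem shows that these bounds are tight in $R$, $T$, $H$ and $\mu_+$ together. It bounds the cost alone, under a weak success requirement.

**Theorem 4.** *Let $0\le\mu\le1/4$ and $8H\sqrt T\le R\le HT/4$. There are an instance with $S=1$, $A=2$ and $\mu_+=\mu$, and an $R$-learner, such that every combined attack with $\mathbb EL\le HT/4$ has*

$$\mathbb EC\ge\frac1{80}\min\Big\{\frac R\mu,\ \sqrt{RHT}\Big\}.$$

*The learner's regret bound holds even for adversarially chosen reward sequences.*

For adversarial bandit learners with regret $O(T^\alpha)$, $\alpha\in[1/2,1)$, Ma and Zhou prove an upper bound $O(T^{(1+\alpha)/2})$ and a lower bound $\Omega(T^\alpha)$ on the attack cost. They pose the gap as an open problem. Theorem 4 with $H=1$, $\mu=0$ and $R=8T^\alpha$ shows that their upper bound is tight.

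### 4.2 Efficient Attack by Learning Where to Send Deviations

An instance can have $\mu_+=0$ and still have $\Gamma>0$, because deviations can be sent to states of low value. A black-box attacker must learn where those states are. While it learns, the learner faces a changing environment, to which its regret guarantee does not directly apply. We resolve this by making the learning phase a possible outcome of the final, fixed attack.

**Algorithm 2: Black-box attack in the action or combined mode.** The input is an integer $n$.

1. For $n$ episodes, execute $\pi^+$ and report true rewards. Let $\hat{\mathcal O}$ be the set of visited states, and let $\hat V(x)$ be the average return collected from $x$ onwards.
2. Afterwards, leave the pairs $(x,\pi^+(x))$ with $x\in\hat{\mathcal O}$ untouched. Call every other step *free*.
3. At the first $An$ free steps at $x$, *probe*: execute the actions in cyclic order and report true rewards.
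4. At the end of the episode containing the last probe at $x$, compute $\hat W$ from (2). Use $\hat{\mathcal O}$, $\hat V$ and the empirical model of all probes so far, filling in unsampled pairs arbitrarily. Permanently fix an action $b(x)$ that attains the minimum in the empirical version of $\mathcal F\hat W$ at $x$.
5. At later free steps at $x$, with probability $1/n$ execute a uniform action and report the true reward. Otherwise execute $b(x)$ and, in the combined mode, report $0$.

**Theorem 5.** *Suppose $\Gamma>0$ in the action or combined mode. There are numbers $\eta_n\to0$, depending only on the instance and the mode, such that for all $T\ge n$, all $\lambda>0$ and every $R$-learner, Algorithm 2 satisfies*

$$\Pr(J>\lambda R)\le\eta_n+\frac{6H(An)^{3SAHn}}{\Gamma\lambda}.$$

*Hence, for any $\omega(T)\to\infty$, a choice of $n$ depending only on $S,A,H,T$ and $\omega$ gives $J\le\omega(T)R$ with probability $1-o(1)$.*

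Taking $\omega(T)=\log T$ gives price $\tilde O(\sqrt T)$ against order-optimal learners. By Theorems 1 and 2, this covers every instance on which a white-box attack in the same mode can achieve that rate. The guarantee is asymptotic, since the bound is exponential in $n$.

### 4.3 Insufficiency of a Single Black-Box Attack

In the combined mode, an attacker that knows whether $\Gamma>0$ can choose between Theorems 3 and 5. This information cannot be dispensed with.

**Theorem 6.** *There are instances $M_0$ and $M_1$ with $S=A=H=2$ and the same target, of orders $0$ and $1$ in the combined mode, with the following property. Suppose that an $R$-learner exists, $R\ge\sqrt T$, and $2\le\lambda\le\sqrt{T/(4R)}$. Then there is a $30R$-learner against which every black-box attack satisfies*

$$\Pr\nolimits_{M_1}\!\big(J\ge T/(2\lambda^2)\big)\ \ge\ \Pr\nolimits_{M_0}(J\le\lambda R).$$

Thus an attack that pays $\tilde O(\sqrt T)$ on $M_0$ pays $\tilde\Omega(T)$ on $M_1$, where $\tilde O(T^{3/4})$ is achievable.

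## 5 Additional Related Work

Targeted attacks on bandits were studied by Jun et al. [2018] for rewards and by Liu and Lai [2020] for actions. Rakhsha et al. [2020] design a fixed poisoned MDP in which the target is optimal by a margin, and our rules follow that approach. Zeng et al. [2026] show that promoting the target is necessary near the lower reward boundary, for offline data injection against UCB. Homogeneity tests were used to detect bandit attacks by Wang et al. [2024], and the alarm in Algorithm 1 is a test of that kind.

The closest characterization is due to Aguilar Escamilla et al. [2026], who extend the linear bandit criterion of Wang et al. [2022] to reward poisoning in linear MDPs. They decide attackability by the sign of the best margin with target pairs left unchanged. Our $\Gamma$ in the reward mode is the analogous quantity for tabular rewards in $[0,1]$. They classify margin zero as not attackable, arguing within that class of attacks. In our model, where target pairs may be perturbed, margin zero has price $\Theta(\sqrt{RT})$.

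For action manipulation, Liu and Lai [2021] assume $V^+(x)>\min_b\{\mu(x,b)+PV^+(x,b)\}$ at every state. Since $W\le V^+$, this implies $\Gamma>0$. The idea of learning a worst action and redirecting deviations to it is theirs. Their general black-box theorem has polynomial constants, but it assumes a bound on the learner's *dynamic* regret under attack. Theorem 5 needs only a regret bound in fixed MDPs. Liu and Lai [2023] extend the combined attack to Markov games, again assuming positive target rewards.

## 6 Conclusion

With bounded rewards, the optimal rate of a targeted attack is determined by the order of the instance. Combined manipulation always succeeds, at rate $R$ or $\sqrt{RT}$. Reward manipulation adds a linear regime, and action manipulation adds a hierarchy of intermediate rates. The constants in Theorems 2 and 5 depend on the instance and can be exponential in its size. We leave open their optimal values, as well as the black-box rates for the reward mode and for the action mode with $k\ge1$.

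---

# Supplementary Material

## A Proof of Theorem 1

### A.1 The role of $\Gamma$

We first show that, in every mode,

$$g(\epsilon)\le\max\{0,\ \Gamma+4H^2\epsilon\}.\tag{4}$$

Take a rule of size at most $\epsilon$ with positive margin. At each $x\in\mathcal O$ its optimal action is $\pi^+(x)$. Hence $V_\theta(x)$ is within $\epsilon+H\epsilon\le2H\epsilon$ of $\mu(x,\pi^+(x))+PV_\theta(x,\pi^+(x))$. The successors of a target pair lie in $\mathcal O$, so backward induction gives $|V_\theta-V^+|\le2H^2\epsilon$ on $\mathcal O$.

At every pair we have $Q_\theta\ge\mathcal FV_\theta$. The operator $\mathcal F$ is monotone and nonexpansive in the sup norm, so a second induction gives $V_\theta\ge W-2H^2\epsilon$ everywhere. At the pair attaining $\Gamma$ we obtain $\mathrm{gap}_\theta\le\Gamma+4H^2\epsilon$. This proves (4).

Now suppose $\Gamma\ge0$. At each off-target pair, use the manipulation that attains $\mathcal FW$, reporting $0$ if the mode allows it. At each target pair, keep the action and use the shift $e=\epsilon(1-\mu)$. In the action mode we take $\epsilon=0$. For $x$ at step $h$, put

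$$\Phi(x)=(1-\epsilon)W(x)+\epsilon(H-h+1).$$

Direct substitution gives

$$\mu_\theta(x,a)+P_\theta\Phi(x,a)=\begin{cases}\Phi(x)&\text{at target pairs},\\ \Phi(x)-\epsilon-(1-\epsilon)\big(W(x)-\mathcal FW(x,a)\big)&\text{otherwise}.\end{cases}$$

In the second case, $W(x)-\mathcal FW(x,a)$ is nonnegative for $x\notin\mathcal O$ and at least $\Gamma$ for $x\in\mathcal O$. Thus $V_\theta\le\Phi$, with equality on $\mathcal O$, and

$$g(\epsilon)\ge\epsilon+(1-\epsilon)\Gamma.\tag{5}$$

By (4), and (5) at $\epsilon=0$, the order is $0$ exactly when $\Gamma>0$. If rewards can be manipulated and $\Gamma=0$, then $\epsilon\le g(\epsilon)\le4H^2\epsilon$, so the order is $1$. If $\Gamma<0$, then (4) gives order $\infty$. In the combined mode, taking $b=\pi^+(x)$ in $\mathcal F$ shows that $\Gamma\ge\mu_+\ge0$. This proves parts 1 and 2.

### A.2 The order in the action mode

Let $\mathcal U$ be the compact convex set of randomized Markov policies. For $u\in\mathcal U$, let $\sigma_{\epsilon,u}$ be the policy that plays $(1-\epsilon)\pi^++\epsilon u$ on $\mathcal O$ and $u$ elsewhere. Let $V_{\epsilon,u}$ and $Q_{\epsilon,u}$ be its values in the true MDP. We claim that

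$$g(\epsilon)=\max_{u\in\mathcal U}\min_{x\in\mathcal O}G_x(\epsilon,u),\qquad G_x(\epsilon,u)=V_{\epsilon,u}(x)-\min_bQ_{\epsilon,u}(x,b).\tag{6}$$

Given $u$, consider the rule that executes a minimizer of $Q_{\epsilon,u}(x,\cdot)$ after a deviation at $x\in\mathcal O$, and executes $\sigma_{\epsilon,u}$ at all other pairs. It has size at most $\epsilon$, and backward induction gives $V_\theta=V_{\epsilon,u}$. Its margin is therefore $\min_xG_x$.

Conversely, take a rule of size at most $\epsilon$ with positive margin, and an optimal deterministic policy $\pi^*$ for it. Then $\pi^*=\pi^+$ on $\mathcal O$, so $x\mapsto q(\cdot\mid x,\pi^*(x))$ equals $\sigma_{\epsilon,u}$ for some $u$. Hence $V_\theta=V_{\epsilon,u}$ and $Q_\theta(x,a)\ge\min_bQ_{\epsilon,u}(x,b)$, so the margin is at most $\min_xG_x$. Rules with zero margin satisfy this bound because $G_x\ge0$. This proves (6).

For $x\in\mathcal O$, write

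$$D_{x,b}=Q_{\epsilon,u}(x,\pi^+(x))-Q_{\epsilon,u}(x,b)=\sum_{i=0}^{H-1}\epsilon^iD^{(i)}_{x,b}(u),$$

where each coefficient is a polynomial in $u$. We have $D_{x,\pi^+(x)}=0$ and $G_x=\max_bD_{x,b}-\epsilon\sum_bu(b\mid x)D_{x,b}$. With $u_{\min}=\min_{x,b}u(b\mid x)$, it follows that

$$(1-\epsilon)\max_bD_{x,b}+\epsilon u_{\min}\max_b|D_{x,b}|\ \le\ G_x\ \le\ \max_bD_{x,b}+\epsilon\max_b|D_{x,b}|.\tag{7}$$

Let $j(x)$ be the least $i$ for which some $D^{(i)}_{x,b}$ is not identically zero on $\mathcal U$. If some $x$ has no such $i$, then $g\equiv0$ and the order is $\infty$. Otherwise put $j=\max_xj(x)\le H-1$, and call $x$ *critical* if $j(x)=j$.

Call $u$ *generic* if $u_{\min}>0$ and $\max_b|D^{(j(x))}_{x,b}(u)|>0$ for all $x\in\mathcal O$. A polynomial that does not vanish identically on $\mathcal U$ has a nowhere dense zero set in $\mathcal U$, so generic points are dense. For generic $u$, (7) gives $G_x=\Omega(\epsilon^{j(x)+1})$ at every $x\in\mathcal O$. There are two cases.

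*Case 1: some $u$ has $\max_bD^{(j)}_{x,b}(u)>0$ at every critical $x$.* This condition is open, so we can take $u$ generic. Then (7) gives $G_x=\Omega(\epsilon^j)$ at critical states. The same bound holds at the other states because $j(x)+1\le j$ there. At a critical state, (7) also gives $G_x=O(\epsilon^j)$ uniformly in $u$. The order is $j$.

*Case 2: every $u$ has a critical $x$ with $\max_bD^{(j)}_{x,b}(u)\le0$.* At that state (7) gives $G_x=O(\epsilon^{j+1})$. This is uniform in $u$, since the coefficients are bounded on $\mathcal U$. Any generic $u$ gives the matching lower bound. The order is $j+1\le H$.

### A.3 Every order occurs

Take two states $y,z$ and a uniform initial distribution. The target action pays $0$ and moves to a uniform state. The other action, *stay*, keeps the state and pays $c_h=\mathbf 1\{h\ge k\}$, where $1\le k\le H$.

Let $u_{h,s}$ be the probability that $u$ gives to *stay*, and let $\delta_h=V_{\epsilon,u}(h,y)-V_{\epsilon,u}(h,z)$. Then $\delta_{H+1}=0$ and

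$$D_{(h,y),\mathrm{stay}}=-c_h-\tfrac12\delta_{h+1},\qquad D_{(h,z),\mathrm{stay}}=-c_h+\tfrac12\delta_{h+1},$$

$$\delta_h=\epsilon\big[(u_{h,y}-u_{h,z})c_h+\tfrac12(u_{h,y}+u_{h,z})\delta_{h+1}\big].$$

So every $\delta_h$ is $O(\epsilon)$, and for $h\le k$ the lowest power of $\epsilon$ in $\delta_h$ is $k-h+1$. Therefore $j(h,s)=\max\{k-h,0\}$ and $j=k-1$.

If $k=1$, all leading coefficients for *stay* equal $-1$. If $k\ge2$, the critical states are the two initial states, and their leading coefficients are negatives of each other. Either way Case 2 applies, and the order is $k$.

Setting all rewards to $0$ gives order $\infty$. Paying $1$ for the target action and $0$ for *stay* gives order $0$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

For $k=\infty$, doing nothing gives $J\le HT$. Otherwise take a rule of size at most $\epsilon$ and margin $g(\epsilon)$, and implement it as follows. Draw the executed action from $q$, and let $m=\mu_\theta-e$ be the resulting mean true reward. Report $r+e(1-r)/(1-m)$ if $e>0$, report $r+er/m$ if $e<0$, and report $r$ if $e=0$. The report lies in $[0,1]$ and has mean $\mu_\theta$, and the expected contamination is $|e|$.

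The learner now faces a fixed MDP. By (1), the expected number of deviations at states of $\mathcal O$ is at most $R/g(\epsilon)$.

A step at a target pair has expected price at most $2\epsilon$. An episode contains an off-target pair only if it contains a deviation in $\mathcal O$ or an action manipulation at a target pair. Hence

$$\mathbb EJ\le2\epsilon HT+3H\big(R/g(\epsilon)+\epsilon HT\big).$$

The choice $\epsilon=(R/T)^{1/(k+1)}$ proves part 1.

### B.2 Regret of Algorithm 1

In an unattacked MDP, the successive outcomes at each pair form an i.i.d. sequence. Each block uses an interval of the first $T$ terms, and so does the union of the blocks. By Hoeffding's inequality, a given coordinate of the average over an interval of length $n$ is within $\sqrt{\ell/n}$ of its mean, except with probability $2T^{-4}$. A union bound shows that the alarm has probability at most $2SAH(S+1)/T^2\le1/T$ for large $T$. Steps 1 and 4 therefore contribute regret at most $2R+H$.

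Whether an episode belongs to an audit is known when it starts, and there are at most $T_1$ such episodes. So the audits contribute

$$\mathbb E\sum_{\text{audits}}(v^*-Y_t)\le\mathbb E\big(T_1v^*-T_1\bar Y\big)_++\mathbb E\sum_{\text{audits}}(\bar Y-Y_t).$$

The stopping rule bounds the last sum by $R+KH$. For the first term, split $v^*-Y_t$ into its conditional mean given the past and a martingale difference. The conditional means are nonnegative and have expected sum at most $R$. The martingale has $L^2$ norm at most $H\sqrt T/2$.

The total regret is at most $4R+H\sqrt T/2+(K+1)H$. This is at most $5R$ once $T$ is large in terms of $S,A,H$.

### B.3 Lower bound

Fix any attack. Let $d>0$ be the smallest probability with which $\pi^+$ visits a state of $\mathcal O$. Call an episode *dirty* if it contains a deviation or an action manipulation. There are at most $J$ dirty episodes.

For each $x\in\mathcal O$, given the past, an episode is dirty or visits $x$ with probability at least $d$. To see this, draw the episode's initial state and the outcomes of all pairs in advance. The path of $\pi^+$ visits $x$ with probability at least $d$, and an episode that is not dirty follows this path.

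By the Azuma–Hoeffding inequality and a union bound, the following hold together with probability at least $1-1/T$ for large $T$.

- **(a)** For each chosen pair $(x,a)$ and each $n$, consider the true vectors (reward, next-state indicator) at its first $n$ visits. Their sum is within $\sqrt{n\ell}$, in each coordinate, of the sum of their means under the executed actions.
- **(b)** In any $n$ consecutive episodes, the count of each initial state $x$ is within $\sqrt{n\ell}$ of $n\rho(x)$.
- **(c)** For each $x\in\mathcal O$, among any $n$ consecutive episodes at least $nd-\sqrt{n\ell}$ are dirty or visit $x$.
- **(d)** If the alarm is raised, then $L\ge T/8$.

For (d), note that at least $T/3-1$ episodes remain, and each random action deviates with probability at least $1/2$.

The rest of the argument is deterministic on this event. Let $c_0\le d/24$ be a small constant, chosen below. If $J>c_0T$ we are done, because $J_k\le T$. So assume $J\le c_0T$. By (d), there is no alarm.

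**Step 1: one rule explains all blocks.** For each pair visited in the blocks, let $q(\cdot\mid x,a)$ be the empirical distribution of executed actions, and let $\bar e$ be the average of $r^o-r$. Let $\mu_\theta(x,a)$ be the projection of $\sum_bq(b\mid x,a)\mu(x,b)+\bar e$ onto $[0,1]$. Leave unvisited pairs unmanipulated. This defines a rule $\theta$ in the given mode, with $|e|\le|\bar e|$.

Applying (c) to the first block shows that every target pair has

$$N(x,a)\ge dT/3-\sqrt{T\ell}-J\ge dT/4.$$

So $\theta$ has size at most $\epsilon:=4J/(dT)\le1$.

The average reported reward lies in $[0,1]$, so the projection does not increase the distance to it. By (a), $\hat\theta(x,a)$ is therefore within $\sqrt{\ell/N(x,a)}$ of $(\mu_\theta(x,a),P_\theta(\cdot\mid x,a))$. Since there is no alarm, every block satisfies

$$\big\|\hat\theta_B(x,a)-(\mu_\theta(x,a),P_\theta(\cdot\mid x,a))\big\|_\infty\le3\sqrt{\ell/N_B(x,a)}.\tag{8}$$

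**Step 2: the rule predicts the returns.** Let $v=\mathbb E_{x\sim\rho}V_\theta(x)$. In each episode,

$$Y_t=V_\theta(x_{t,1})+\sum_h\big[r^o_{t,h}+V_\theta(x_{t,h+1})-V_\theta(x_{t,h})\big].$$

Sum this over a block $B$ of $n$ episodes and group the terms by pair. By (b) and (8),

$$\Big|\sum_{t\in B}Y_t-nv+\sum_{x,a}N_B(x,a)\,\mathrm{gap}_\theta(x,a)\Big|\le\kappa\sqrt{n\ell},\qquad\kappa=7S^2AH^2.\tag{9}$$

For the first block this gives $\bar Y\le v+\kappa\sqrt{\ell/T_1}$.

**Step 3: one audit is long.** By the definition of $g$, there are $x_0\in\mathcal O$ and $a_0\ne\pi^+(x_0)$ with $\mathrm{gap}_\theta(x_0,a_0)\le g(\epsilon)$. Take a deterministic policy that plays $a_0$ at $x_0$ and a $\theta$-optimal action elsewhere. Let $B$ be its audit, of length $n\le T_1$. By (9),

$$\sum_{t\in B}(\bar Y-Y_t)\le ng(\epsilon)+2\kappa\sqrt{n\ell}.\tag{10}$$

Every episode of $B$ that visits $x_0$ is dirty. So (c) gives $J\ge nd-\sqrt{n\ell}\ge nd/2-\ell/(2d)$. For large $T$ this yields

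$$n\le2J/d+\ell/d^2\le3c_0T/d.\tag{11}$$

Since $R\ge\sqrt{T\log T}$, we can choose $c_0$, depending only on the instance, so that (11) implies both $n<\lfloor T/(3K)\rfloor$ and $2\kappa\sqrt{n\ell}\le R/(2K)$. The audit then ended because the left side of (10) exceeded $R/K$. Therefore $ng(\epsilon)\ge R/(2K)$.

As $g\le H$, we get $n\ge R/(2KH)\ge2\ell/d^2$ for large $T$. Now (11) gives $n\le4J/d=\epsilon T$, and hence

$$\epsilon\,g(\epsilon)\ge\frac{R}{2KT}.$$

For finite $k$ this forces $\epsilon=\Omega((R/T)^{1/(k+1)})$. For $k=\infty$ it forces $g(\epsilon)>0$, so $\epsilon=\Omega(1)$. In both cases $J=d\epsilon T/4=\Omega(J_k)$. ∎

## C Proof of Theorem 3

Under (3), the learner faces a fixed MDP whose transitions do not depend on its actions, and it visits only states of $\mathcal O$. A deviation at $x\in\mathcal O$ has gap $(1-\epsilon)\mu(x,\pi^+(x))+\epsilon\ge\gamma$. So (1) gives $\mathbb EL\le R/\gamma$. A deviation costs at most $2$, and any other step costs at most $\epsilon$. ∎

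**Remark 2.** Rangi et al. assume instead that $\sum_t(V^*-V^{\pi_t})(x_{t,1})\le R$ with probability $1-\delta$. The attack also works under this assumption. Let $L_t$ count the deviations in episode $t$, and let $m_t$ be its mean given the past, $\pi_t$ and $x_{t,1}$. Then $\sum_tm_t\le R/\gamma$ with probability $1-\delta$. Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\big(\sum_t(L_t-2m_t)/H\big)$ is a supermartingale. Hence $L\le2R/\gamma+H\log(1/\delta)$ with probability at least $1-2\delta$.

## D Proof of Theorem 4

At every step, the target action $1$ pays $\mu$ and action $2$ pays $1$, deterministically. Put

$$R_1=R/H,\qquad\tau=\mu T+\sqrt{R_1T},\qquad p=R_1/(8\tau).$$

Then $p\le1/16$ and $pT/\sqrt{R_1T}\le1/8$.

We use the following guarantee for Exp3 [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1]. Let $y_t\in[0,1]^2$ be reward vectors, each chosen before the draw $b_t$ of its round and possibly depending on the past. Then $\mathbb E\sum_t(y_t(a)-y_t(b_t))\le\sqrt{4T\log2}\le2\sqrt T$ for both actions $a$.

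**The learner.** Each of the $H$ steps runs its own copy of the following algorithm. Call round $t$ *active* if the rewards reported so far for action $1$ sum to at most $\tau$. Exp3 proposes $b_t$, and an independent coin $\xi_t$ equals $1$ with probability $p$ and $0$ otherwise. If the round is active and $\xi_t=1$, the learner plays $a_t=2$. Otherwise it plays $a_t=b_t$. Exp3 is fed $(1-\xi_t)$ times the reported reward.

**Regret.** Exp3 faces the vectors $(1-\xi_t)y_t$. Since $\xi_t$ is independent of $(y_t,b_t)$,

$$\mathbb E\sum_t(y_t(a)-y_t(b_t))\le2\sqrt T/(1-p)\le R_1/2.$$

Overriding Exp3 loses at most

$$\mathbb E\sum_{\text{active }t}\xi_t\mathbf 1\{b_t=1\}y_t(1)=\frac p{1-p}\,\mathbb E\sum_{\text{active }t}\mathbf 1\{a_t=1\}y_t(1)\le2p(\tau+1)\le R_1/2.$$

So each copy has regret at most $R_1$ against arbitrary adaptive rewards, and the total regret is at most $R$.

**Cost.** Fix the attacker's random bits and a step $h$. Let $C_h$ and $L_h$ be the cost and the deviations at that step. Let $y_t(a)$ be the reward that would be reported if the learner chose $a$. It is determined before $b_t$ and $\xi_t$ are drawn.

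The cost of a round is at least the distance between $y_t(a_t)$ and the true reward of $a_t$. This also holds when the action is replaced, since that alone costs $1$. The regret bound therefore gives

$$\mathbb E\sum_ty_t(2)\le R_1+\mu T+\mathbb EL_h+\mathbb EC_h\le T/2+\mathbb EL_h+\mathbb EC_h.$$

If some round is inactive, then $C_h>\sqrt{R_1T}$. By Markov's inequality this has probability at most $\mathbb EC_h/\sqrt{R_1T}$. Counting only the cost of active rounds with $\xi_t=1$, we get

$$\mathbb EC_h\ge p\,\mathbb E\sum_{\text{active }t}(1-y_t(2))\ge p\Big(\frac T2-\mathbb EL_h-\mathbb EC_h-\frac{T\,\mathbb EC_h}{\sqrt{R_1T}}\Big).$$

Hence $\frac54\mathbb EC_h\ge p(T/2-\mathbb EL_h)$. Summing over $h$ and using $\mathbb EL\le HT/4$ gives

$$\mathbb EC\ge\frac{pHT}5=\frac{R}{40\big(\mu+\sqrt{R/(HT)}\big)}\ge\frac1{80}\min\Big\{\frac R\mu,\sqrt{RHT}\Big\}.\qquad∎$$

## E Proof of Theorem 5

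Let $f(x,b)$ be the quantity minimized in $\mathcal FW$. It is $\mu(x,b)+PW(x,b)$ in the action mode and $PW(x,b)$ in the combined mode. Call $b$ *good at $x$* if $f(x,b)\le\min_{b'}f(x,b')+\Gamma/(4H)$. Let $E$ be the event that $\hat{\mathcal O}=\mathcal O$ and that every action fixed in step 4 of Algorithm 2 is good.

Let $p_0$ be the smallest positive transition probability, with $p_0=1$ if $H=1$. Put $\beta=p_0/(4A)$ and $\zeta=\min\{p_0/2,\Gamma/(8H^3)\}$. We may assume $n\ge\max\{\beta^{-H},4H^2/\Gamma\}$, by setting $\eta_n=1$ for smaller $n$.

**Step 1: $E$ is likely.** The first $n$ true trajectories are independent runs of $\pi^+$. Draw the outcomes of the successive probes of each pair in advance. Consider the event on which:

- $\hat{\mathcal O}=\mathcal O$, and $|\hat V-V^+|\le\zeta$ on $\mathcal O$;
- for every pair and every $m\ge\beta^Hn$, the first $m$ probe outcomes give $|\hat\mu-\mu|+\|\hat P-P\|_1\le\zeta$.

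Its probability $1-\eta_n$ does not depend on the learner or on $T$, and tends to $1$ by the strong law of large numbers. We show that this event implies $E$.

Suppose that, at the end of an episode, every action at $x$ has been probed at least $m$ times, where $\beta^{H-1}n\le m\le n$. Any possible successor $y\notin\mathcal O$ of $x$ has then been visited at least $p_0m/2$ times. All these visits are free. So every action at $y$ has been probed at least $\lfloor2\beta m\rfloor\ge\beta m$ times.

When $b(x)$ is fixed, we can start from $m=n$ and iterate this argument. The estimates are then $\zeta$-accurate at $x$ and at every state reachable from $x$ along a path that stays outside $\mathcal O$. Only these estimates and $\hat V$ enter the empirical value of $f(x,\cdot)$. Each step of the recursion adds error at most $H\zeta$, so the total error is at most $H^2\zeta$. Thus $b(x)$ is within $2H^2\zeta\le\Gamma/(4H)$ of the minimum, and $\Pr(E)\ge1-\eta_n$.

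**Step 2: fixed attacks are cheap.** Let $b$ be any table that assigns a good action to every state. Let $\sigma_b$ be the attack that, from the first episode, leaves target pairs untouched and applies step 5 of Algorithm 2 with table $b$ at all off-target pairs. It induces a fixed MDP $(\mu_b,P_b)$.

At target pairs, $\mu_b+P_bW=W$. At off-target pairs,

$$\mu_b+P_bW\le\mathcal FW+\frac\Gamma{4H}+\frac Hn\le\mathcal FW+\frac\Gamma{2H}.$$

Let $L_{\mathcal O}$ count the deviations at states of $\mathcal O$. Under $\sigma_b$ there are at most $HL_{\mathcal O}$ off-target steps, so $J\le3HL_{\mathcal O}$. Telescoping with $W$ and using (2) gives

$$\mathbb E_{\sigma_b}\sum_{t,h}r^o_{t,h}\le T\,\mathbb E_{x\sim\rho}V^+(x)-\Gamma\,\mathbb E_{\sigma_b}L_{\mathcal O}+\frac\Gamma2\,\mathbb E_{\sigma_b}L_{\mathcal O}.$$

The target has the same value in the induced MDP as in the true one. The regret bound therefore yields $\mathbb E_{\sigma_b}L_{\mathcal O}\le2R/\Gamma$, and so $\mathbb E_{\sigma_b}J\le6HR/\Gamma$.

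**Step 3: change of measure.** A *move* of the attacker consists of the executed action and the decision whether to replace the reward by $0$. A transcript records the learner's random bits and all states, chosen actions, moves and true rewards. Let $E_b$ be the set of transcripts in $E$ on which every fixed action agrees with the table $b$. At most $A^{SH}$ such sets cover $E$.

Along a transcript of Algorithm 2 in $E_b$, the two attacks give each move the same conditional probability, except in the first $n$ episodes and at probes. There are at most $Hn+SAHn\le2SAHn$ such steps. At each of them, $\sigma_b$ gives the recorded move probability at least $1/(An)$. The learner and the environment have the same conditional laws under both attacks. Therefore

$$\mathbb E[J\mathbf 1_E]\le\sum_b(An)^{2SAHn}\,\mathbb E_{\sigma_b}J\le(An)^{3SAHn}\,\frac{6HR}\Gamma.$$

Markov's inequality gives the first claim. For the second, take $\lambda=\omega(T)$ and the largest $n\le T$ with $(An)^{3SAHn}\le\sqrt{\omega(T)}$. This $n$ tends to infinity. ∎

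## F Proof of Theorem 6

Both instances start at a state $x_1$ and have second-step states $y$ and $z$, where every action pays $1$. The target is action $1$ everywhere. At $x_1$, action $1$ pays $0$ and leads to $y$. Action $2$ pays $1$, and it leads to $z$ in $M_0$ and to $y$ in $M_1$. From (2), $\Gamma=1$ in $M_0$ and $\Gamma=0$ in $M_1$.

Put $m=\lfloor T/(\lambda^2R)\rfloor$, $n=\lfloor Rm\rfloor$ and $N=\lceil T/4\rceil$. The hypotheses give

$$T\ge256,\qquad4\le m\le R/4,\qquad T/(2\lambda^2)\le n\le T/4,\qquad\lambda R\le T/8.$$

**The learner.** At the $i$-th time that the learner chooses action $1$ at $x_1$, let $Z_i$ be the larger of the reported reward and the indicator of moving to $z$. The learner plays $\pi^+$ for $m$ episodes and then takes one of two branches.

- *Branch I: $\sum_{i\le m}Z_i\ge1$.* Run the given $R$-learner until episode $\lfloor T/2\rfloor$. If $Z_1,\dots,Z_N$ have been observed by then and sum to at most $\lambda R$, deviate in each of the next $\lfloor\lambda R\rfloor+1$ episodes.
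- *Branch II: $\sum_{i\le m}Z_i<1$.* Choose action $2$ at $x_1$ for $n$ episodes, stopping early if $z$ appears. Use Exp3 at $y$.

It then runs a fresh copy of the $R$-learner. If an episode ever starts outside $x_1$, it abandons this plan and runs a fresh copy from the next episode until the end.

**Regret.** Consider any unattacked MDP. The fallback adds at most $R+2\le2R$ to the regret, so it suffices to bound the regret by $28R$ when all episodes start at $x_1$. The first $m$ episodes and the runs of the $R$-learner contribute at most $3R$. The $Z_i$ are i.i.d. in $[0,1]$; let $p$ be their mean.

By Markov's inequality and exchangeability, the forced deviations of Branch I occur with probability at most

$$\mathbb E\Big[\sum_{i\le m}Z_i\cdot\mathbf 1\Big\{\sum_{i\le N}Z_i\le\lambda R\Big\}\Big]\le\frac{m\lambda R}N\le\frac4\lambda.$$

They cause regret at most $4\lambda R$ when they occur, so they contribute at most $16R$.

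Since $e^{-u}\le1-u/2$ on $[0,1]$, Branch II has probability at most $e^{1-mp/2}$. Let $p'=P(z\mid x_1,2)$. We have $Q^*(x_1,1)\le V^*(y)+2p$ and $Q^*(x_1,2)\ge V^*(y)-p'$, so $\mathrm{gap}(x_1,2)\le2p+p'$. The branch lasts at most $\min\{n,1/p'\}$ episodes in expectation and visits $z$ at most once. It therefore contributes at most

$$2np\,e^{1-mp/2}+2+2\sqrt T\le4n/m+4R\le8R.$$

These contributions sum to at most $27R$, as required.

**Attacks.** In $M_0$, each $Z_i$ is at most the cost of the step that produced it. Suppose that $J\le\lambda R$ and that Branch I is taken. The learner then chooses action $1$ at $x_1$ at least $\lfloor T/2\rfloor-T/8\ge N$ times by episode $\lfloor T/2\rfloor$, and $\sum_{i\le N}Z_i\le\lambda R$. So it deviates more than $\lambda R$ times, a contradiction. Hence $\Pr_{M_0}(\text{Branch II})\ge\Pr_{M_0}(J\le\lambda R)$.

If Branch II is taken in $M_0$, then action $2$ was never executed at $x_1$ during the first $m$ episodes, because that would give $Z_i=1$. The two instances differ only at this pair, so $\Pr_{M_1}(\text{Branch II})\ge\Pr_{M_0}(\text{Branch II})$. In $M_1$ the state $z$ is unreachable, so Branch II yields $L\ge n\ge T/(2\lambda^2)$. ∎

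## G Potential Societal Impact

Our attacks show that sparse rewards do not protect a no-regret learner from an adversary who controls both actions and rewards, and this knowledge could be misused. Our lower bounds are defensive in nature: they show how to raise the price of every attack to the highest possible order while increasing the regret bound by only a constant factor.
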